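# A Short Convergence Proof for Adaptive Extragradient on Root-finding Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and O'Neill (2025) showed that the adaptive stochastic extragradient method AdaEG-S reduces the restricted merit function at the rate $\tilde{\mathcal O}(N^{-1/2})$ under affine noise, and at the rate $\mathcal O(N^{-1})$ under strong growth. They also gave rates for the operator norm. We derive these results from one descent inequality, common to all three of their settings, and one fourth-moment estimate. The argument is much shorter than the original and gives somewhat more. The bounds hold in expectation, the error bound setting allows the full affine noise model, and strong growth needs no accompanying error bound or tail condition.

## 1 INTRODUCTION

Convex minimization, saddle point problems and unconstrained variational inequalities all ask for a zero of an operator $F:\mathbb R^p\to\mathbb R^p$:
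$$F(x^*)=0. \tag{1}$$
We suppose that the set $S^*$ of zeros is nonempty and that only noisy evaluations of $F$ are available.

The method AdaEG-S of Luo and O'Neill (2025) solves (1) without knowing the Lipschitz constant or the noise level. Its analysis is delicate because each step size depends on the sample it multiplies, and neither the iterates nor the operator are assumed bounded. The original proof of the main results (Theorems 3.3 and 3.4 of that paper, stated formally as Theorems C.12 and C.13) treats three settings separately and uses more than a hundred numbered displays. We give a short proof for the same algorithm.

### 1.1 Preliminaries

**Assumption 1.1.** *We use the following conditions on $F$, for all $x,y\in\mathbb R^p$.*

*(a) Minty condition: $\langle F(x),x-x^*\rangle\ge0$ for all $x^*\in S^*$.*

*(a') Monotonicity: $\langle F(x)-F(y),x-y\rangle\ge0$. This implies (a).*

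*(b) Lipschitz continuity: $\|F(x)-F(y)\|\le L\|x-y\|$.*

**Characterization of solutions.** Accuracy is measured by $\|F(x)\|^2$ or, for monotone $F$, by the restricted merit function of Nesterov (2007),
$$Err_D(y):=\sup_{\|v-x^0\|\le D}\langle F(v),y-v\rangle, \tag{2}$$
where $x^0$ is the starting point. This function is convex, and it is nonnegative if $D\ge\operatorname{dist}(x^0,S^*)$.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|Y\|_s:=(\mathbb E|Y|^s)^{1/s}$ for a random variable $Y$. Unmarked sums run over $k=0,\dots,N-1$. We write $A\lesssim B$ for $A\le CB$. The constant $C$ may depend on $\operatorname{dist}(x^0,S^*)$, on $L$, and on the parameters $\eta,\bar b_0,\sigma_0,\sigma_1,q,m,\theta$ introduced below. It does not depend on $k$, $N$, $D$, $p$ or the failure probability $\delta$.

### 1.2 Related work and contributions

**Adaptive methods.** AdaGrad is due to Duchi et al. (2011) and McMahan and Streeter (2010). We borrow several ideas from analyses of its scalar version for minimization. Comparison with a step size that does not depend on the current sample appears in Ward et al. (2020) and Faw et al. (2022). We use it in the form given by Wang et al. (2023), whose auxiliary function is the summation by parts in (17) below. Attia and Koren (2023) first bound the largest distance to a solution and then apply a regret inequality, and we follow that plan. Liu et al. (2023) handle sub-Weibull noise through its maximum over the run. Jin et al. (2024) obtain rates in expectation under affine noise. The closest step we know to our fourth-moment argument is in Jiang (2026), who bounds the second moment of a weighted gradient sum in order to remove the weights.

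**Extragradient-type methods.** The extragradient step goes back to Korpelevich (1976), and Hsieh et al. (2020) use two step sizes of different orders to cope with noise. Adaptive versions include Bach and Levy (2019), Ene and Nguyen (2022) and, on compact sets, Chakraborty et al. (2026). We split the merit function into regret and noise as Ene and Nguyen do. These papers study other algorithms. The only earlier analysis of AdaEG-S that we know is that of Luo and O'Neill (2025), from which we keep the expansion of the squared distance and the intermediate denominator $\hat b$.

**Contributions.** Three observations shorten the proof.

1. Every error term in the descent inequality is a multiple of one number $u_k$, the relative decrease of the product of the two step sizes. The errors can then be summed along each sample path.
2. By Cauchy–Schwarz, a large value of $\|F(x^k)\|$ forces $u_k$ to be large on average. This handles the multiplicative noise in all settings at once, and makes star-strong monotonicity a special case of the error bound.
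3. Summing the descent inequality in $L^4$ lets Hölder's inequality separate the step sizes from the iterates. There is no need to divide the iterations into classes or to work on a high-probability event.

The only outside results we use, beyond elementary inequalities, are the martingale inequalities of Doob and Burkholder.

**Outline.** Section 2 states the algorithm, two lemmas and the two theorems, and Section 3 concludes. Appendices A and B contain the complete proofs. Appendix C, which the proofs do not use, shows that a logarithmic factor in the sub-Weibull case is necessary.

## 2 STOCHASTIC ALGORITHM

Write $g_k$ and $h_k$ for the stochastic estimates of $F(x^k)$ and $F(\bar x^k)$.

**Algorithm 1** (AdaEG-S; Luo and O'Neill, 2025). Given $x^0\in\mathbb R^p$, $\eta>0$, $\bar b_0>0$ and $b_0=\sqrt{\bar b_0}$, set for $k\ge0$
$$\begin{aligned}
b_{k+1}^4&=b_k^4+\|g_k\|^2, & \bar x^k&=x^k-\eta g_k/b_{k+1},\\
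\bar b_{k+1}^2&=\bar b_k^2+\|g_k\|^2+\|h_k\|^2, & x^{k+1}&=x^k-\eta h_k/\bar b_{k+1}.
\end{aligned}\tag{3}$$

Let $\mathcal F_k$ be the history before $g_k$ is drawn, and let $\bar{\mathcal F}_k$ be the history before $h_k$ is drawn. Put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$ and $\xi_k=h_k-F(\bar x^k)$.

**Assumption 2.1** (Unbiased estimates with affine variance). *For some $\sigma_0,\sigma_1\ge0$ and all $k$,*
$$\begin{aligned}
\mathbb E_k[g_k]&=F(x^k), & \mathbb E_k\|g_k-F(x^k)\|^2&\le\sigma_0^2+\sigma_1^2\|F(x^k)\|^2,\\
\mathbb E[\xi_k\mid\bar{\mathcal F}_k]&=0, & \mathbb E[\|\xi_k\|^2\mid\bar{\mathcal F}_k]&\le\sigma_0^2+\sigma_1^2\|F(\bar x^k)\|^2.
\end{aligned}$$

The scaled noise $\zeta_k:=\|\xi_k\|/(\sigma_0^2+\sigma_1^2\|F(\bar x^k)\|^2)^{1/2}$, with $0/0=0$, therefore satisfies $\mathbb E[\zeta_k^2\mid\bar{\mathcal F}_k]\le1$.

**Assumption 2.2.** *One of the following holds, and we fix which one is used.*

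*(EB) Error bound: $\operatorname{dist}(x,S^*)^2\le q\|F(x)\|^2$ for some $q>0$ and all $x$.*

*(SM) Star-strong monotonicity: $\langle F(x),x-x^*\rangle\ge m\|x-x^*\|^2$ for some $m>0$, some $x^*\in S^*$ and all $x$.*

*(SW) Scaled sub-Weibull noise: $\mathbb E[\exp(\zeta_k^{1/\theta})\mid\bar{\mathcal F}_k]\le e$ for some $\theta>0$ and all $k$.*

*(SG) Strong growth: $\sigma_0=0$.*

The first three are the settings of Luo and O'Neill, and the fourth takes no extra work. Condition (SM) gives $\|F(x)\|\ge m\|x-x^*\|$, which is (EB) with $q=m^{-2}$ and $S^*=\{x^*\}$. From now on we treat it as an instance of (EB).

Under (EB), let $\mathcal X=S^*$ and $\tau=0$. Otherwise let $\mathcal X$ consist of one root nearest to $x^0$, and let $\tau=\sigma_0$. Thus $\tau>0$ only under (SW). The rates are expressed through
$$\kappa_N:=e+(\sigma_0^2N)^{1/4},\qquad \Lambda_N:=\ln\kappa_N+\tau^2\ln^{2\theta}(eN), \tag{4}$$
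where the last term is absent if $\tau=0$.

**Normalization.** Replace $x^k$ by $x^k/\eta$ and $F$ by $F(\eta\,\cdot)$. This turns (3) into the same recursion with $\eta=1$ and preserves the assumptions, with rescaled constants. Operator values along the run are unchanged, while $D$ and $Err_D$ are divided by $\eta$. We therefore take $\eta=1$ in the lemmas and in all proofs.

**A single descent inequality.** Define
$$r_k:=\operatorname{dist}(x^k,\mathcal X),\qquad f_k:=\|F(x^k)\|,\qquad w_k:=\frac1{b_k\bar b_k},\qquad u_k:=1-\frac{w_{k+1}}{w_k}\in[0,1).$$

**Lemma 2.1** (Descent lemma). *Under Assumptions 1.1 (a), (b), 2.1 and 2.2, for each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and the parameters, such that for all $k\ge0$,*
$$\mathbb E_k[r_{k+1}^2]+w_kf_k^2\le r_k^2+\mathbb E_k[Z_k], \tag{5}$$
*where*
$$Z_k:=u_k\Big(C_\varepsilon(1+w_kf_k^2)+\varepsilon w_k^{1/6}r_k^2+2\tau r_k\zeta_k/\bar b_k\Big).$$

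**Bounding the iterates and the step sizes.** The errors $Z_k$ are easy to add up, because $\sum u_k$ is logarithmic in $\bar b_N$ and $\sum w_k^{1/6}u_k$ is at most a constant. Put
$$R:=\max_{k\le N}r_k,\qquad W:=\sum w_kf_k^2.$$

**Lemma 2.2.** *Under the assumptions of Lemma 2.1, for all $N\ge1$,*
$$\|R^2+W\|_4\lesssim\Lambda_N,\qquad \mathbb E[\bar b_N^2]\lesssim\kappa_N^4. \tag{6}$$

Both convergence theorems follow from (6).

**Theorem 2.3.** *Under Assumptions 1.1 (a), (b), 2.1 and 2.2, for all $N\ge1$,*
$$\mathbb E\Big[\frac1N\sum_{k=0}^{N-1}\|F(x^k)\|^2\Big]\lesssim\frac{\kappa_N^3\Lambda_N}{N}. \tag{7}$$
*Hence, with probability at least $1-\delta$, this average, and with it $\min_{k<N}\|F(x^k)\|^2$, is $\lesssim\kappa_N^3\Lambda_N/(N\delta)$.*

**Theorem 2.4.** *Suppose Assumptions 1.1 (a'), (b), 2.1 and 2.2 hold, with $S^*$ a singleton in case (EB). Let $y^N=\frac1N\sum_{k=0}^{N-1}\bar x^k$. Then for all $N\ge1$ and $D>0$,*
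$$Err_D(\mathbb E[y^N])\le\mathbb E[Err_D(y^N)]\lesssim\frac{\kappa_N^2(\Lambda_N+D^2)}{N}. \tag{8}$$
*If $D\ge\operatorname{dist}(x^0,S^*)$, then also $Err_D(y^N)\lesssim\kappa_N^2(\Lambda_N+D^2)/(N\delta)$ with probability at least $1-\delta$. The same bounds hold for the average of $\bar x^1,\dots,\bar x^N$.*

**Remark 2.1.** For $\sigma_0>0$, the rates in (7) and (8) are $\tilde{\mathcal O}(N^{-1/4})$ and $\tilde{\mathcal O}(N^{-1/2})$. For $\sigma_0=0$ we have $\kappa_N=e$ and $\Lambda_N=1$, so both are $\mathcal O(1/N)$.

**Remark 2.2** (Comparison with the original statements). The quantity $D_1$ of Luo and O'Neill has order $\kappa_N$. Their bounds have orders $D_1^3\ln D_1/(N\delta^4)$ and $D_1^2\ln D_1/(N\delta^2)$, and the second carries the same singleton hypothesis. They state the second for $\mathbb E[Err_D(y^N)]$ in Theorem 3.4 and for $Err_D(\mathbb E[y^N])$ in Theorem C.13. Inequality (8) covers both, with no exceptional event.

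Under (EB), their formal theorems require $\sigma_1=0$, which is not needed here. Under (SW), their constants (Lemma C.10) contain the terms $\sigma_0^2\ln^{2\theta}(eN/\delta)$ and $\sigma_1^4\ln^{4\theta}(eN/\delta)$, which the informal statements suppress. The first corresponds to the last term of (4), and Appendix C shows that it cannot be dropped from (8). The second does not arise here.

## 3 CONCLUDING REMARKS

The guarantees for AdaEG-S follow from one descent inequality and its sum in $L^4$. The argument also shows what the extra hypotheses are for. The error bound and the tail condition each control a single term, namely the correlation between the update step size and the additive noise. That term vanishes under strong growth. For $\sigma_0>0$, the need for some such hypothesis is consistent with the finite-variance lower bound of Ou and Wang (2026, Theorem 3.8) for AdaGrad-Norm.

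## A TECHNICAL LEMMAS AND PRELIMINARIES

We use two classical facts about a real martingale $(M_n)_{n\le N}$; see Burkholder (1973).

- Doob's inequality: $\|\max_n|M_n|\|_s\le\frac s{s-1}\|M_N\|_s$ for $1<s<\infty$.
- Burkholder's inequality: if $M_0=0$, then $\|\max_n|M_n|\|_4\le c_0\|\sum(M_{k+1}-M_k)^2\|_2^{1/2}$ for an absolute constant $c_0$.

Doob's inequality has a well-known dual form. For any $Y_k\ge0$ and $1<s<\infty$,
$$\Big\|\sum\mathbb E_k[Y_k]\Big\|_s\le s\Big\|\sum Y_k\Big\|_s. \tag{9}$$
Indeed, if $X\ge0$ and $\|X\|_{s/(s-1)}\le1$, then $\mathbb E[X\sum\mathbb E_kY_k]=\mathbb E[\sum Y_k\mathbb E_kX]\le\mathbb E[(\max_k\mathbb E_kX)\sum Y_k]\le s\|\sum Y_k\|_s$.

**Lemma A.1.** *Let $V_k,a_k,Z_k\in L^4$ be nonnegative, with $V_k$ and $a_k$ being $\mathcal F_k$-measurable and $V_0$ deterministic. Suppose $\mathbb E_k[V_{k+1}]+a_k\le V_k+\mathbb E_k[Z_k]$ for $k<N$, and put $\Delta_k=V_{k+1}-V_k$. Then, for an absolute constant $c$,*
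$$\Big\|\max_{k\le N}V_k+\sum a_k\Big\|_4\le c\Big(V_0+\Big\|\sum Z_k\Big\|_4+\Big\|\sum\Delta_k^2\Big\|_2^{1/2}\Big).$$

*Proof.* Let $M_n=\sum_{k<n}(\Delta_k-\mathbb E_k\Delta_k)$. Summing the hypothesis gives
$$V_n+\sum_{k<n}a_k\le V_0+\sum_{k<n}\mathbb E_kZ_k+M_n.$$
So each of $\max_kV_k$ and $\sum a_k$ is at most $V_0+\sum\mathbb E_kZ_k+\max_n|M_n|$. Apply (9) with $s=4$ to the middle term. For the last term, use Burkholder's inequality, the bound $(M_{k+1}-M_k)^2\le2\Delta_k^2+2\mathbb E_k\Delta_k^2$, and (9) with $s=2$. □

**Lemma A.2.** *Under Assumption 2.1, if $0\le a'\le a$ and $a$ is bounded and $\mathcal F_k$-measurable, then*
$$\mathbb E_k\big[-a'\langle F(x^k),g_k\rangle\big]\le-\tfrac34af_k^2+\mathbb E_k[a-a']\,\mathbb E_k\|g_k\|^2.$$

*Proof.* The left side equals $-af_k^2+\mathbb E_k[(a-a')\langle F(x^k),g_k\rangle]$. Since $(a-a')^2\le a(a-a')$, Cauchy–Schwarz bounds the second term by $(af_k^2)^{1/2}(\mathbb E_k[a-a']\,\mathbb E_k\|g_k\|^2)^{1/2}$. Now use $xy\le x^2/4+y^2$. □

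**Lemma A.3.** *If $Y\ge0$ and $s>0$, then $\|Y\|_s\le\ln\mathbb E[e^Y]+c_s$, where $c_s$ depends only on $s$.*

*Proof.* We may assume $s\ge1$. Markov's inequality gives $\mathbb P(Y-\ln\mathbb E[e^Y]>t)\le e^{-t}$, so $\|(Y-\ln\mathbb E[e^Y])_+\|_s\le\Gamma(s+1)^{1/s}$. □

## B CONVERGENCE PROOFS FOR THE STOCHASTIC ALGORITHM

Recall that $\eta=1$. We first record some direct consequences of (3). Since $b_k^2\le\bar b_k$,
$$\bar b_k^{-3/2}\le w_k\le w_0=\bar b_0^{-3/2}. \tag{10}$$
Both $b_k/b_{k+1}$ and $\bar b_k/\bar b_{k+1}$ are at least $1-u_k$, so Bernoulli's inequality gives
$$\frac{\|g_k\|^2}{b_{k+1}^4}=1-\frac{b_k^4}{b_{k+1}^4}\le4u_k,\qquad \|x^{k+1}-x^k\|^2\le1-\frac{\bar b_k^2}{\bar b_{k+1}^2}\le2u_k. \tag{11}$$
From $\|F(\bar x^k)-F(x^k)\|\le L\|g_k\|/b_{k+1}$ we get
$$\|F(\bar x^k)\|^2\le2f_k^2+\frac{2L^2\|g_k\|^2}{b_{k+1}^2},\qquad
\langle F(\bar x^k),\bar x^k-x^k\rangle\le-\frac{\langle F(x^k),g_k\rangle}{b_{k+1}}+\frac{L\|g_k\|^2}{b_{k+1}^2}. \tag{12}$$
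The first of these, together with Assumption 2.1 and $b_{k+1}\ge b_0$, yields
$$\mathbb E_k\big[\|g_k\|^2+\|h_k\|^2\big]\lesssim\sigma_0^2+f_k^2. \tag{13}$$
Finally, $r_k\le r_0+k$ and $f_k\le Lr_k$. So for fixed $N$ the variables $R$ and $W$ are bounded, and $\mathbb E[\bar b_N^2]<\infty$.

### B.1 Descent Lemma

*Proof of Lemma 2.1.* We drop the index $k$ from $r,f,w,u,g,\xi,\zeta$ and put $Q:=(1+wf^2)\,\mathbb E_k[u]$. Any error $\lesssim Q$ is allowed in (5).

By unbiasedness, Cauchy–Schwarz, (11) and (13),
$$f^2\le(\mathbb E_k\|g\|)^2\le\mathbb E_k\Big[\frac{\|g\|^2}{b_{k+1}^4}\Big]\,\mathbb E_k[b_{k+1}^4]\lesssim\mathbb E_k[u]\,(\bar b_k^2+\sigma_0^2+f^2).$$
Dividing by $\bar b_k^2$ and using $\bar b_k\ge\bar b_0$ and (10), we obtain
$$f^2/\bar b_k^2\lesssim Q. \tag{14}$$

Let $\pi$ be a nearest point to $x^k$ in the closed set $\mathcal X$, chosen measurably, and let $z=x^k-\pi$. Then $\|z\|=r$, and expanding $\|x^{k+1}-\pi\|^2$ gives
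$$r_{k+1}^2-r^2\le\|x^{k+1}-x^k\|^2-\frac{2\langle F(\bar x^k),z\rangle}{\bar b_{k+1}}-\frac{2\langle\xi,z\rangle}{\bar b_{k+1}}. \tag{15}$$

**The first two terms.** The Minty condition at $\bar x^k$ gives $-\langle F(\bar x^k),z\rangle\le\langle F(\bar x^k),\bar x^k-x^k\rangle$. By (11), (12) and $\bar b_{k+1}\ge b_{k+1}^2$, the first two terms on the right of (15) add up to at most
$$-2w_{k+1}\langle F(x^k),g\rangle+(2+8L)u.$$
Apply Lemma A.2 with $a=w$ and $a'=w_{k+1}$, so that $a-a'=wu$. By (13), the conditional expectation of the last display is at most $-\frac32wf^2+CQ$.

**The noise term.** Let $\hat b:=(\bar b_k^2+\|g\|^2)^{1/2}$. It is $\bar{\mathcal F}_k$-measurable, so adding $2\langle\xi,z\rangle/\hat b$ to the last term of (15) does not change its conditional expectation. Also $\max\{\bar b_k,b_{k+1}^2\}\le\hat b\le\bar b_{k+1}$, and hence $0\le1/\hat b-1/\bar b_{k+1}\le u/\hat b$. Therefore
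$$\begin{aligned}
2\Big(\frac1{\hat b}-\frac1{\bar b_{k+1}}\Big)\langle\xi,z\rangle
&\le\frac{2ur\zeta\,(\sigma_0+\sigma_1\|F(\bar x^k)\|)}{\hat b}\\
&\le\frac{2\sigma_0ur\zeta}{\bar b_k}+\varepsilon uw^{1/6}r^2+\frac{\sigma_1^2\zeta^2\|F(\bar x^k)\|^2}{\varepsilon\,\hat b^{7/4}}.
\end{aligned}\tag{16}$$
The second line uses $2xy\le\varepsilon x^2+y^2/\varepsilon$ with $x=ur\hat b^{-1/8}$, followed by $u^2\le u$ and $\hat b^{-1/4}\le w^{1/6}$.

The middle term of (16) is part of $Z_k$. So is the first term, except under (EB). In that case $r\le\sqrt q\,f$, and (14) gives
$$\mathbb E_k\big[2\sigma_0ur\zeta/\bar b_k\big]\le\sigma_0\sqrt q\;\mathbb E_k\big[u^2+\zeta^2f^2/\bar b_k^2\big]\lesssim Q.$$

In the last term of (16), condition on $\bar{\mathcal F}_k$ to remove $\zeta^2$. Then use (12), the bound $\hat b^{7/4}\gtrsim b_{k+1}^2$, and (11). For a constant $A\lesssim1/\varepsilon$, the $\mathbb E_k$-expectation of this term is at most
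$$\frac{Af^2}{\bar b_k^{7/4}}+A\,\mathbb E_k[u]\le\frac{f^2}{2\bar b_k^{3/2}}+\frac{A^2f^2}{2\bar b_k^2}+AQ\le\frac12wf^2+(CA^2+A)Q,$$
by the AM–GM inequality, (10) and (14). Adding the estimates for the terms of (15) proves (5). □

### B.2 Bounding the Iterates and the Stepsize

*Proof of Lemma 2.2.* Let $U:=\sum u_k$, $\zeta^*:=\max_{k<N}\zeta_k$, and $\beta:=(\mathbb E[\bar b_N^2]/\bar b_0^2)^{1/4}\ge1$.

**Pathwise sums.** Apply $1-t\le-\ln t$ and $1-t\le6(1-t^{1/6})$ with $t=w_{k+1}/w_k$. Telescoping and using (10) gives
$$U\le\tfrac32\ln(\bar b_N/\bar b_0),\qquad\sum w_k^{1/6}u_k\le6w_0^{1/6}.$$
By (11), $f_k^2-f_{k-1}^2\le2f_k(f_k-f_{k-1})\le2Lf_k\sqrt{2u_{k-1}}$. Summation by parts and Cauchy–Schwarz now give
$$\sum u_kw_kf_k^2=\sum(w_k-w_{k+1})f_k^2\le w_0f_0^2+\sum_{k=1}^{N-1}w_k(f_k^2-f_{k-1}^2)\lesssim1+\sqrt{WU}. \tag{17}$$
Since $1/\bar b_k\lesssim w_k^{1/6}$, it follows that
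$$\sum Z_k\le6\varepsilon w_0^{1/6}R^2+CC_\varepsilon\big(1+U+\sqrt{WU}\big)+C\tau R\zeta^*.$$
Moreover $|r_{k+1}^2-r_k^2|\le2R\|x^{k+1}-x^k\|$, so (11) gives $\sum(r_{k+1}^2-r_k^2)^2\le8R^2U$.

**Fourth moments.** Let $\Phi:=\|R^2+W\|_4<\infty$. Apply Lemma A.1 to (5), with $V_k=r_k^2$, $a_k=w_kf_k^2$ and $\varepsilon=1/(12cw_0^{1/6})$. The term $6\varepsilon w_0^{1/6}R^2$ contributes at most $\Phi/2$, which we move to the left. Cauchy–Schwarz on the remaining products gives
$$\Phi\lesssim1+\|U\|_4+\Phi^{1/2}\big(\|U\|_4^{1/2}+\|\tau\zeta^*\|_8\big),$$
and hence $\Phi\lesssim1+\|U\|_4+\|\tau\zeta^*\|_8^2$.

We have $\mathbb E[e^U]\le\mathbb E[(\bar b_N/\bar b_0)^{3/2}]\le\beta^3$. If $\tau>0$, then (SW) holds and $\mathbb E[\exp((\zeta^*)^{1/\theta})]\le eN$. Lemma A.3, applied to $U$ with $s=4$ and to $(\zeta^*)^{1/\theta}$ with $s=8\theta$, yields
$$\Phi\lesssim1+\ln\beta+\tau^2\ln^{2\theta}(eN). \tag{18}$$

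**The step size.** By (10), $\sum f_k^2\le\bar b_N^{3/2}W$. Hölder's inequality then gives
$$\mathbb E\sum f_k^2\le(\mathbb E[\bar b_N^2])^{3/4}\|W\|_4\lesssim\beta^3\Phi. \tag{19}$$
Summing (13), we find
$$\beta^4\lesssim1+\sigma_0^2N+\mathbb E\sum f_k^2\lesssim\kappa_N^4+\beta^3\Phi.$$
If $\beta\ge\kappa_N$, divide by $\beta^3$ and use (18) together with $\tau^2\ln^{2\theta}(eN)\lesssim\kappa_N$. This gives $\beta\lesssim\kappa_N+\ln\beta\le\kappa_N+\sqrt\beta$. So $\beta\lesssim\kappa_N$ in every case, which is the second claim of (6). Substituting it into (18) proves the first. □

### B.3 Convergence Results

*Proof of Theorem 2.3.* By (19) and Lemma 2.2, $\mathbb E\sum f_k^2\lesssim\kappa_N^3\Lambda_N$. The probability bound is Markov's inequality. □

*Proof of Theorem 2.4.* Here $\mathcal X$ is a single point. So if $\|v-x^0\|\le D$, then $\|x^k-v\|\le2R+D$ for all $k\le N$. By monotonicity,
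$$\begin{aligned}
N\langle F(v),y^N-v\rangle&\le\sum\langle F(\bar x^k),\bar x^k-v\rangle\\
&=\sum\langle h_k,x^k-v\rangle+\sum\langle\xi_k,v-x^k\rangle+\sum\langle F(\bar x^k),\bar x^k-x^k\rangle.
\end{aligned}$$
We bound the three sums uniformly in $v$. We use $\sum\|h_k\|^2/\bar b_{k+1}\le2\bar b_N$ and $\sum\|g_k\|^2/b_{k+1}^2\le2b_N^2\le2\bar b_N$. Both follow by telescoping $(t^2-s^2)/t\le2(t-s)$, valid for $0<s\le t$.

By (3) and summation by parts, the first sum equals
$$\sum\frac{\bar b_{k+1}}2\big(\|x^k-v\|^2-\|x^{k+1}-v\|^2\big)+\sum\frac{\|h_k\|^2}{2\bar b_{k+1}}\le\frac{\bar b_N}2(2R+D)^2+\bar b_N.$$

The second sum is at most $D\|\sum\xi_k\|+\sum\langle\xi_k,x^0-x^k\rangle$, and the latter part has mean zero. The $\xi_k$ are orthogonal in $L^2$, and $\mathbb E\|\xi_k\|^2\le\mathbb E\|h_k\|^2$. Hence $\mathbb E\|\sum\xi_k\|\le\|\bar b_N\|_2$.

The third sum does not involve $v$. Use (12), then Lemma A.2 with $a=1/b_k$ and $a'=1/b_{k+1}$, then (13) and $f_k\le LR$. Its expectation is at most
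$$C\,\mathbb E\sum(1+f_k^2)\Big(\frac1{b_k}-\frac1{b_{k+1}}\Big)+2L\,\mathbb E[\bar b_N]\lesssim\mathbb E[1+R^2+\bar b_N].$$

Take the supremum over $v$ and then expectations. By Cauchy–Schwarz and Lemma 2.2,
$$N\,\mathbb E[Err_D(y^N)]\lesssim\|\bar b_N\|_2\big(1+D^2+\|R^2\|_2\big)\lesssim\kappa_N^2(\Lambda_N+D^2).$$
The first inequality of (8) is Jensen's. When $D\ge\operatorname{dist}(x^0,S^*)$ we have $Err_D\ge0$, and Markov's inequality gives the probability bound. For the shifted average, sum over $k=1,\dots,N$ and use Lemma 2.2 with $N+1$ in place of $N$. □

## C THE SUB-WEIBULL FACTOR

For $\theta\le1/2$, the last term of (4) does not change the order of $\Lambda_N$. The following example shows that for $\theta>1/2$ it cannot be removed from (8). It adapts the rare-pulse construction of Ou and Wang (2026, Theorem 3.8), and like theirs it depends on $N$.

Take $p=\eta=\bar b_0=L=\sigma_0=D=1$ and $x^0=\sigma_1=0$. For large $N$, put
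$$\ell=(\tfrac14\ln N)^\theta,\qquad K=\lceil16\sqrt N\rceil,\qquad a=\ell/K,\qquad F(x)=a\min\{1,\max\{x,0\}\}.$$
For $k<K$, let $g_k=F(x^k)$. Let $h_k=-a$ with probability $1-2/K$, and $h_k=-a+K(F(\bar x^k)+a)/2$ otherwise. For $k\ge K$, let $h_k=F(\bar x^k)$ and $g_k=F(x^k)\pm1$ with a fair sign.

These estimates are unbiased. We always have $|\xi_k|\le\ell$, and $|\xi_k|\le2a$ except with conditional probability at most $2/K$. Since $a$, $\ell^2/K$ and $\exp(\ell^{1/\theta})/K$ all tend to zero, Assumption 2.1 and (SW) hold for large $N$.

With probability $(1-2/K)^K\ge1/8$, we have $h_k=-a$ for all $k<K$. On this event the iterates increase up to time $K$ and $\bar b_K^2\le1+2Ka^2\le4$, so $x^K\ge\ell/2$. Afterwards $\bar b_{K+j}\ge\sqrt j/2$, so the remaining steps have total length at most $4a\sqrt N\le\ell/4$. Since $|\bar x^k-x^k|\le2$, for large $N$ we get
$$y^N\ge(1-K/N)\ell/4-2\ge1+\ell/8.$$
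Choosing $v=1$ in (2) gives $Err_1(y^N)\ge a\ell/8$ on this event. As $Err_1\ge0$ always, $\mathbb E[Err_1(y^N)]\ge\ell^2/(64K)$, which has order $N^{-1/2}\ln^{2\theta}N$.
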